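\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Xhat}{\widehat{\mathcal{X}}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\tT}{\widetilde{\Theta}}
\newcommand{\tP}{\widetilde{\mathcal{P}}}
\newcommand{\tQ}{\widetilde{\mathcal{Q}}}
\newcommand{\tz}{\widetilde{z}}
\newcommand{\ty}{\widetilde{y}}
\newcommand{\tth}{\widetilde{\theta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Num}{\mathrm{Num}}
\newcommand{\Den}{\mathrm{Den}}
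\DeclareMathOperator{\dist}{dist}

\title{Convergence of Joint Majorization-Minimization for Nonnegative\\
CP and Tucker Decompositions: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the convergence of J-CoMM, the joint majorization-minimization
method for nonnegative CP and Tucker decompositions under $\beta$-divergences.
Leplat proved that, with one inner sweep and under compactness, positivity,
smoothness and Kurdyka-\L{}ojasiewicz assumptions, its iterates have finite
length and converge to a critical point. We give a short, self-contained proof.
One formula describes the surrogate for both models and all $\beta\in[0,2)$,
and one number, the square root of the decrease in the objective, controls an
entire outer iteration. No estimates for the scalar subproblems and no abstract
convergence theorem are needed. The proof applies unchanged to any fixed number
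of inner sweeps. For the usual clipped multiplicative updates, we deduce
convergence from every feasible initialization whenever the objective is finite.
\end{abstract}

\section{Introduction}

Multiplicative updates are a common way to fit nonnegative matrix and tensor
models under a $\beta$-divergence. They come from the
majorization-minimization (MM) principle: each update minimizes, over one block
of parameters, an upper bound on the loss. Classical schemes rebuild this bound
after every block. Joint MM keeps it for one or more sweeps over all blocks,
which saves repeated reconstructions of the model. It was introduced for
matrices in~\cite{marmin}, and Leplat~\cite{leplat} extended it to CP and
Tucker decompositions under the name J-CoMM.

Once the first block has moved, the frozen bound need no longer touch the loss
at the current point, so the usual theory of block MM does not apply directly.
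The main convergence theorem of Leplat \cite[Theorem~5.17]{leplat} overcomes
this for one sweep per outer iteration: the iterates have finite length and
converge to a critical point. Its proof splits each block problem into scalar
problems, bounds their coefficients, and estimates their curvature in three
ranges of $\beta$. It then compares all inner displacements with the net outer
step, using that each block moves only once. Finally, it analyzes the cluster
points and invokes the abstract theorem of Attouch, Bolte and
Svaiter~\cite{abs}.

We prove the theorem directly, by comparing inner displacements with the
decrease in the objective. If an outer iteration lowers the loss by $\delta^2$,
then none of its block updates can lower the surrogate by more than $\delta^2$.
The whole inner loop therefore stays in a set of diameter $O(\delta)$, and its
last point is critical up to an error $O(\delta)$. The
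Kurdyka-\L{}ojasiewicz (KL) inequality at a single point then makes the numbers
$\delta$ summable.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{A short proof.}
The proof consists of Lemma~\ref{lem:major}, Lemma~\ref{lem:step} and
Theorem~\ref{thm:main}. Its estimates distinguish neither between CP and Tucker
nor between ranges of $\beta$, and they do not involve the coefficients of the
multiplicative updates. Apart from the KL hypothesis of the theorem itself, it
uses only calculus and convexity.

\item \textbf{Fewer assumptions.}
The same argument allows any fixed number of inner sweeps and zero entries in
the data. For clipped updates, the compactness and KL hypotheses can be removed
as well (Corollary~\ref{cor:clipped}). Several sweeps and weaker compactness or
positivity hypotheses are among the extensions proposed in
\cite[Section~8]{leplat}.
\end{itemize}

\paragraph{Paper organization.}
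Section~\ref{sec:related} discusses earlier work and the ideas we borrow.
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:joint} describes the
surrogate and the algorithm, and Section~\ref{sec:conv} proves the theorem.
Section~\ref{sec:concl} lists remaining questions. Appendix~\ref{app:clipped}
proves the corollary on clipped updates and is not needed for the theorem.

\section{Background and Related Work}\label{sec:related}

\paragraph{Multiplicative updates and block MM.}
The majorizers used here, built from Jensen's inequality and a tangent bound,
follow F\'evotte and Idier~\cite{fi}. For classical matrix updates with a
positive lower bound on the variables, Takahashi et al.~\cite{tkst} show that
cluster points exist and are stationary. Stationarity of cluster points is also
proved in~\cite{zt} for regularized matrix factorization, in~\cite{hs} for
general einsum models, and in~\cite{rhl} for abstract block MM. The observation
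that a smooth tight majorizer has the same gradient as the objective at the
reference point can be found in~\cite{rhl}.

\paragraph{Joint MM.}
The joint surrogate for matrices appears in~\cite{tkst} as a tool of analysis.
Marmin, de Morais Goulart and F\'evotte~\cite{marmin} turned it into an
algorithm and left the convergence of its iterates open. The closest work to
ours is~\cite{leplat}, which contains the only earlier proof of the theorem
that we know. We keep its way of assembling a subgradient from the optimality
conditions of the blocks. That construction, like the use of blockwise strong
convexity, is standard for block descent methods~\cite{xy,bst}.

\paragraph{Convergence under the KL property.}
Finite-length arguments originate with \L{}ojasiewicz~\cite{loj} and were
adapted to descent algorithms in~\cite{ama,ab,abs,bst}. Bolte and
Pauwels~\cite{bp} treat MM with exact minimization of the surrogate. Repetti and
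Wiaux~\cite{rw} keep a majorant fixed during a bounded number of
forward-backward steps, and Ochs~\cite{ochs} allows an abstract quantity to
replace the step length. Our proof belongs to this line of work. The two bounds
in Lemma~\ref{lem:step} play the roles of the sufficient decrease and relative
error conditions of~\cite{abs}. The final summation is the argument
of~\cite{ab,abs}, written out as the monotonicity of one sequence. We claim no
new abstract convergence principle: the simplification lies in how little must
be established about J-CoMM before that summation.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and models}
Let $\X\in\R_+^{I_1\times\cdots\times I_N}$ be the data, with entries $\X_i$
indexed by $i=(i_1,\dots,i_N)$. The parameters form a vector
$\Theta=(\Theta_1,\dots,\Theta_B)$ in $\Omega:=(0,\infty)^q$, with $B$ blocks
and scalar entries $\theta_\alpha$. Norms are Euclidean. The reconstruction is
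$\Xhat_i(\Theta)=\sum_\rho z_{i,\rho}(\Theta)$, where
\[
z_{i,r}=\prod_{n=1}^N A^{(n)}_{i_nr}\quad\text{(CP)},
\qquad
z_{i,j}=\mathcal G_{j_1\dots j_N}\prod_{n=1}^N A^{(n)}_{i_nj_n}
\quad\text{(Tucker)}.
\]
The blocks are the factor matrices $A^{(n)}$ and, for Tucker, the core
$\mathcal G$. We use only two features of these models: each $z_{i,\rho}$ is a
product of one entry from every block, and each entry is a factor of some
$z_{i,\rho}$.

\subsection{$\beta$-divergence}
Fix $\beta\in[0,2)$. For $x\ge0$, $y>0$ and $\beta\notin\{0,1\}$, let
\[
d_\beta(x\mid y)
=\frac{x^\beta+(\beta-1)y^\beta-\beta xy^{\beta-1}}{\beta(\beta-1)}.
\]
The remaining cases are $d_1(x\mid y)=x\log(x/y)-x+y$, with $0\log0=0$, and
$d_0(x\mid y)=x/y-\log(x/y)-1$. When $\beta=0$ we always assume that all $\X_i$
are positive, so that the loss is finite. For every $\beta$ we have
$d_\beta\ge0$ and
\begin{equation}\label{eq:deriv}
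\partial_y d_\beta(x\mid y)=y^{\beta-1}-xy^{\beta-2}.
\end{equation}
The objective $F(\Theta):=\sum_i d_\beta(\X_i\mid\Xhat_i(\Theta))$ is real
analytic on $\Omega$.

\subsection{Critical points and the KL property}
The feasible set is a product $\Cs=\Cs_1\times\cdots\times\Cs_B\subset\Omega$
of nonempty closed convex sets. Let $\Psi$ equal $F$ on $\Cs$ and $+\infty$
elsewhere. Since $F$ is smooth and $\Cs$ is convex, the limiting
subdifferential at $\Theta\in\Cs$ is
\begin{equation}\label{eq:subdiff}
\partial\Psi(\Theta)=\nabla F(\Theta)
+\Nc_{\Cs_1}(\Theta_1)\times\cdots\times\Nc_{\Cs_B}(\Theta_B),
\end{equation}
where $\Nc_S(x)=\{\nu:\langle\nu,y-x\rangle\le0\text{ for all }y\in S\}$ is the
normal cone \cite[Chapters~6 and~8]{rockwets}. A point is \emph{critical} if
$0\in\partial\Psi(\Theta)$, that is, if
$\langle\nabla F(\Theta),Y-\Theta\rangle\ge0$ for all $Y\in\Cs$.

\begin{definition}[KL property]\label{def:kl}
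The function $\Psi$ has the KL property at $\Theta^\star\in\Cs$ if there are
$\sigma,\eta>0$ and a continuous concave $\varphi:[0,\eta)\to\R_+$, with
$\varphi(0)=0$ and with a positive continuous derivative on $(0,\eta)$, such
that
\[
\varphi'\bigl(F(\Theta)-F(\Theta^\star)\bigr)\,
\dist\bigl(0,\partial\Psi(\Theta)\bigr)\ge1
\]
whenever $\Theta\in\Cs$, $\|\Theta-\Theta^\star\|<\sigma$ and
$0<F(\Theta)-F(\Theta^\star)<\eta$.
\end{definition}

\section{One Formula for the Joint Majorizer}\label{sec:joint}

In this section we write the surrogate of~\cite{leplat} in a form valid for all
$\beta$, and we recall the algorithm.

\subsection{The joint surrogate}
Given a reference point $\tT\in\Omega$, put
\[
\tz_{i,\rho}=z_{i,\rho}(\tT),\qquad \ty_i=\Xhat_i(\tT),\qquad
\tP_i=\X_i\,\ty_i^{\,\beta-2},\qquad \tQ_i=\ty_i^{\,\beta-1}.
\]
With $p=\max(1,\beta)$, define
\begin{equation}\label{eq:G}
G(\Theta\mid\tT)
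=F(\tT)+\sum_{i,\rho}\tz_{i,\rho}\,
h_i\Bigl(\frac{z_{i,\rho}(\Theta)}{\tz_{i,\rho}}\Bigr),
\qquad
h_i(v)=\int_1^v\bigl(\tQ_i\,t^{p-1}-\tP_i\,t^{\beta-2}\bigr)\,dt.
\end{equation}
The function $G$ is $C^\infty$ on $\Omega\times\Omega$. We write $\nabla G$ for
its gradient in the first argument and $\nabla_bG$ for block $b$ of that
gradient. Since $p\ge1$ and $\beta<2$,
\begin{equation}\label{eq:convex}
h_i''\ge0\ \text{ on }(0,\infty),\qquad\text{and}\qquad
h_i''>0\ \text{ if }\X_i>0.
\end{equation}

\begin{lemma}[Tight majorization]\label{lem:major}
For all $\Theta,\tT\in\Omega$,
\[
G(\Theta\mid\tT)\ge F(\Theta),\qquad
G(\tT\mid\tT)=F(\tT),\qquad
\nabla G(\tT\mid\tT)=\nabla F(\tT).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:deriv} and the inequality $(t^{p-1}-t^{\beta-1})(t-1)\ge0$, every
$v>0$ satisfies
\begin{equation}\label{eq:scalar}
d_\beta(\X_i\mid\ty_iv)-d_\beta(\X_i\mid\ty_i)
=\ty_i\int_1^v\bigl(\tQ_i\,t^{\beta-1}-\tP_i\,t^{\beta-2}\bigr)\,dt
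\le\ty_i\,h_i(v).
\end{equation}
Take $v=\Xhat_i(\Theta)/\ty_i$, which is the mean of the ratios
$z_{i,\rho}(\Theta)/\tz_{i,\rho}$ with weights $\tz_{i,\rho}/\ty_i$. Applying
Jensen's inequality to $h_i$ and summing over $i$ gives the first claim. The
second holds because $h_i(1)=0$. Thus $\tT$ minimizes $G(\cdot\mid\tT)-F$ on
the open set $\Omega$, which gives the third.
\end{proof}

The function \eqref{eq:G} is exactly the surrogate of
\cite[Section~5.2]{leplat}. For $\beta\ge1$, \eqref{eq:scalar} is an equality,
so $G$ is the Jensen bound for $d_\beta$. For $\beta<1$, changing $t^{\beta-1}$
to $1$ replaces the concave part of $d_\beta$ by its tangent, and Jensen's
inequality then affects only the convex part.

\subsection{Inner updates and their closed form}

\begin{definition}[J-CoMM on $\Cs$ with $L\ge1$ inner sweeps]\label{def:alg}
Let $\Theta^0\in\Cs$ and $m=LB$. Given $\Theta^k$, set $\Theta^{k,0}=\Theta^k$.
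For $j=1,\dots,m$, take the block $b\equiv j\pmod B$ and obtain $\Theta^{k,j}$
from $\Theta^{k,j-1}$ by minimizing $G(\cdot\mid\Theta^k)$ over
$\Theta_b\in\Cs_b$, with the other blocks fixed. Then set
$\Theta^{k+1}=\Theta^{k,m}$.
\end{definition}

We call $\Theta^{k,0},\dots,\Theta^{k,m}$ the inner iterates of step $k$. By
Lemma~\ref{lem:major},
\begin{equation}\label{eq:chain}
F(\Theta^k)=G(\Theta^{k,0}\mid\Theta^k)\ge G(\Theta^{k,1}\mid\Theta^k)
\ge\cdots\ge G(\Theta^{k,m}\mid\Theta^k)\ge F(\Theta^{k+1}).
\end{equation}

To recognize the multiplicative updates in this definition, differentiate
\eqref{eq:G}. With $u=\theta_\alpha/\tth_\alpha$ and $\gamma=1/(p-\beta+1)$,
this gives
\begin{equation}\label{eq:partial}
\frac{\partial G}{\partial\theta_\alpha}
=u^{\beta-2}\bigl(\Den_\alpha\,u^{1/\gamma}-\Num_\alpha\bigr),
\end{equation}
where
\[
\Num_\alpha=\sum_{i,\rho}\tP_i\prod_{\alpha'}
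\tth_{\alpha'}^{\,2-\beta}\theta_{\alpha'}^{\,\beta-1}\ge0,
\qquad
\Den_\alpha=\sum_{i,\rho}\tQ_i\prod_{\alpha'}
\tth_{\alpha'}^{\,1-p}\theta_{\alpha'}^{\,p}>0.
\]
The sums run over the terms $z_{i,\rho}$ that contain $\theta_\alpha$, and the
products over their other factors. These are the contractions of
\cite[Section~5.3]{leplat}. They do not depend on the block containing
$\theta_\alpha$. Hence the sign of \eqref{eq:partial} shows that the block
minimizer under the constraints $\theta_\alpha\ge\eps>0$ is the \emph{clipped
update}
\begin{equation}\label{eq:mu}
\theta_\alpha\leftarrow
\max\bigl\{\eps,\ \tth_\alpha\,(\Num_\alpha/\Den_\alpha)^\gamma\bigr\}.
\end{equation}

\section{Iterate Convergence of J-CoMM}\label{sec:conv}

We state the assumptions, prove one estimate for an outer iteration, and sum it.

\subsection{Assumptions}

\begin{assumption}[Standing assumptions]\label{ass:main}
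\leavevmode
\begin{enumerate}
\item[(i)] The set $\Cs$ is compact.
\item[(ii)] Every entry $\theta_\alpha$ that is not constant on $\Cs$ is a
factor of some $z_{i,\rho}$ with $\X_i>0$.
\item[(iii)] The function $\Psi$ has the KL property at every point of $\Cs$.
\end{enumerate}
\end{assumption}

\begin{remark}[Relation to the original statement]\label{rem:compare}
Theorem~5.17 of~\cite{leplat} is stated under the eight items of
Assumption~5.11 there. Items~2 and~3 make $\Cs$ a compact product of convex
sets in $[\eps,M]^q$, which gives~(i). Item~4 requires positive data, which
gives~(ii), and item~8 is~(iii). We do not assume item~1 ($L=1$) or items~5--7
(Lipschitz gradients and first-order consistency).

The proof in \cite[Appendix~D]{leplat} takes the updates to be exact minimizers
over $\Cs_b$, as in Definition~\ref{def:alg}. The definition also covers a run
of \eqref{eq:mu} whose inner iterates stay in $\Cs\subset[\eps,\infty)^q$,
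because a minimizer over a larger set that lies in $\Cs_b$ is a minimizer over
$\Cs_b$. For $L=1$ it suffices that the outer iterates stay in $\Cs$, since
each block of an inner iterate is then a block of $\Theta^k$ or $\Theta^{k+1}$.
Thus Theorem~\ref{thm:main} below contains the original theorem.
\end{remark}

\subsection{One outer iteration}
By \eqref{eq:chain}, we may define
\[
\delta_k:=\sqrt{F(\Theta^k)-F(\Theta^{k+1})}.
\]

\begin{lemma}[The decrease controls the outer iteration]\label{lem:step}
Under Assumption~\ref{ass:main}(i)--(ii), there is $K>0$ such that, for all $k$,
\[
\|\Theta^{k+1}-\Theta^k\|\le K\delta_k
\qquad\text{and}\qquad
\dist\bigl(0,\partial\Psi(\Theta^{k+1})\bigr)\le K\delta_k.
\]
\end{lemma}

\begin{proof}
Let $E$ be a unit vector supported in one block, on entries that are not
constant on $\Cs$. Each $z_{i,\rho}$ is linear in that block, so the second
derivative of $G(\cdot\mid\tT)$ at $\Theta$ in the direction $E$ is
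\[
\sum_{i,\rho}h_i''\Bigl(\frac{z_{i,\rho}(\Theta)}{\tz_{i,\rho}}\Bigr)
\frac{\langle\nabla z_{i,\rho}(\Theta),E\rangle^2}{\tz_{i,\rho}}.
\]
The inner product equals $z_{i,\rho}(\Theta)E_\alpha/\theta_\alpha$, where
$\theta_\alpha$ is the factor of $z_{i,\rho}$ in the block. The sum is therefore
positive, by \eqref{eq:convex} and~(ii). It is continuous in $(\Theta,\tT,E)$,
so by compactness it is at least some $\mu>0$ for all $\Theta,\tT\in\Cs$ and
all such $E$.

Each update thus minimizes a $\mu$-strongly convex function on a convex set,
and by \eqref{eq:chain} it lowers that function by at most $\delta_k^2$. Hence
$\frac\mu2\|\Theta^{k,j}-\Theta^{k,j-1}\|^2\le\delta_k^2$. With
$c=m\sqrt{2/\mu}$, we obtain
\begin{equation}\label{eq:diam}
\|\Theta^{k,j}-\Theta^{k,j'}\|\le c\,\delta_k\qquad(0\le j,j'\le m),
\end{equation}
which includes the first bound.

Let $Y^b$ be the inner iterate produced by the last update of block $b$ in step
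$k$. Its $b$th block is $\Theta^{k+1}_b$, so optimality gives
$-\nabla_bG(Y^b\mid\Theta^k)\in\Nc_{\Cs_b}(\Theta_b^{k+1})$. By
\eqref{eq:subdiff} and Lemma~\ref{lem:major}, the vector $\xi$ with blocks
\begin{equation}\label{eq:xi}
\xi_b=\nabla_bG(\Theta^{k+1}\mid\Theta^{k+1})-\nabla_bG(Y^b\mid\Theta^k)
\end{equation}
belongs to $\partial\Psi(\Theta^{k+1})$. The smooth map $\nabla G$ has a
Lipschitz constant $\Lambda$ on the compact convex set $\Cs\times\Cs$, so
\eqref{eq:diam} gives $\|\xi_b\|\le2\Lambda c\,\delta_k$. Take
$K=c\max(1,2\Lambda\sqrt B)$.
\end{proof}

\subsection{Convergence of the iterates}

\begin{theorem}[Convergence of J-CoMM]\label{thm:main}
Let Assumption~\ref{ass:main} hold, and let $\{\Theta^k\}$ be generated by
J-CoMM on $\Cs$ with any fixed number $L\ge1$ of inner sweeps. Then
\[
\sum_{k=0}^\infty\|\Theta^{k+1}-\Theta^k\|<\infty,
\]
and $\Theta^k$ converges to a critical point of $\Psi$.
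\end{theorem}

\begin{proof}
Let $\Theta^\star\in\Cs$ be a cluster point, and take $\sigma,\eta,\varphi$ from
the KL property at $\Theta^\star$. By \eqref{eq:chain} and continuity,
$r_k:=F(\Theta^k)-F(\Theta^\star)$ decreases to $0$, and
$\delta_k^2=r_k-r_{k+1}$. Consider only indices $k\ge1$ with $r_k<\eta$, and set
\[
W_k=\delta_{k-1}+K\varphi(r_k),
\qquad
V_k=\|\Theta^k-\Theta^\star\|+KW_k.
\]
Then $W_k\to0$, so $\liminf V_k=0$.

Suppose that $V_k<\sigma$. If $r_k>0$, the KL inequality and
Lemma~\ref{lem:step} give $1\le K\delta_{k-1}\varphi'(r_k)$. Multiplying by
$r_k-r_{k+1}$ and using the concavity of $\varphi$, we get
\[
\delta_k^2\le\delta_{k-1}\cdot K\bigl(\varphi(r_k)-\varphi(r_{k+1})\bigr).
\]
This also holds if $r_k=0$, since both sides then vanish. The inequality
$2\sqrt{ab}\le a+b$ turns it into $\delta_k\le W_k-W_{k+1}$. Therefore
\begin{equation}\label{eq:tele}
\|\Theta^{k+1}-\Theta^k\|\le K(W_k-W_{k+1}),
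\end{equation}
and the triangle inequality yields $V_{k+1}\le V_k$.

So once $V_k$ falls below $\sigma$, it never increases again. Since
$\liminf V_k=0$, it follows that $V_k\to0$. Hence $\Theta^k\to\Theta^\star$, and
\eqref{eq:tele} holds for all large $k$. Summing it proves that the length is
finite.

Finally, Lemma~\ref{lem:step} provides $\xi^k\in\partial\Psi(\Theta^k)$ with
$\xi^k\to0$. By \eqref{eq:subdiff},
$\langle\nabla F(\Theta^k)-\xi^k,Y-\Theta^k\rangle\ge0$ for every $Y\in\Cs$.
Letting $k\to\infty$ shows that $\Theta^\star$ is critical.
\end{proof}

\subsection{Consequences for clipped multiplicative updates}
In practice one runs \eqref{eq:mu} with no upper bound on the parameters, often
on data with many zeros. In that setting Assumption~\ref{ass:main} can be
verified on a suitable box, as we show in Appendix~\ref{app:clipped}.

\begin{corollary}[Convergence of the clipped updates]\label{cor:clipped}
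Let $\beta\in[0,2)$, $\eps>0$ and $L\ge1$. Let $\X$ be any nonnegative tensor,
with positive entries if $\beta=0$. From every $\Theta^0\in[\eps,\infty)^q$,
J-CoMM with the updates \eqref{eq:mu} generates a sequence of finite length
that converges to a critical point of $F$ on $[\eps,\infty)^q$.
\end{corollary}

\begin{remark}[Block MM]
The classical scheme, called B-CoMM in~\cite{leplat}, uses $\Theta^{k,j-1}$ in
place of $\Theta^k$ as the reference for update $j$. By Lemma~\ref{lem:major},
no update increases $F$, and update $j$ lowers its surrogate by at most
$F(\Theta^{k,j-1})-F(\Theta^{k,j})\le\delta_k^2$. So \eqref{eq:diam} still
holds. The last reference in \eqref{eq:xi} becomes another inner iterate, which
does not affect the bound on $\xi_b$. Theorem~\ref{thm:main} and
Corollary~\ref{cor:clipped} therefore hold for B-CoMM as well.
\end{remark}

\section{Conclusions and Future Work}\label{sec:concl}

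Under compactness and the KL property, J-CoMM converges because its surrogate is
a smooth tight majorizer with positive curvature in each block. These facts can
be read off the single formula \eqref{eq:G}. Measuring an outer iteration by the
decrease in the objective then avoids any accounting of the individual block
increments. Two cases remain outside the argument.
\begin{itemize}
\item \textbf{Unbounded inner loops.} The constant $K$ grows with $L$, so we do
not cover a number of sweeps that tends to infinity with $k$.
\item \textbf{Updates without clipping.} For $\eps=0$ the iterates may approach
the boundary of $\Omega$, where the constants $\mu$ and $\Lambda$ can
degenerate.
\end{itemize}

\appendix

\section{Proof of Corollary~\ref{cor:clipped}: convergence of the clipped
updates}\label{app:clipped}

We use the classical gradient inequality of \L{}ojasiewicz~\cite{loj}: if $f$
is real analytic near $\bar w\in\R^q$, there are $\kappa>0$ and $\tau\in(0,1)$
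such that
\begin{equation}\label{eq:loj}
|f(w)-f(\bar w)|^\tau\le\kappa\,\|\nabla f(w)\|
\qquad\text{for all $w$ near $\bar w$.}
\end{equation}

\paragraph{Step 1: a compact box.}
As in the matrix case~\cite{tkst}, the lower bound $\eps$ forces boundedness.
By Lemma~\ref{lem:major} and \eqref{eq:chain}, every inner iterate satisfies
$F\le F(\Theta^0)$. Since $d_\beta\ge0$ and $d_\beta(\X_i\mid y)\to\infty$ as
$y\to\infty$, the reconstructions are bounded. Each entry satisfies
$\eps^{B-1}\theta_\alpha\le\Xhat_i(\Theta)$ for some $i$. Hence there is $M$
such that all entries of all inner iterates are at most $M-1$.

Call $\alpha$ \emph{idle} if $\theta_\alpha$ occurs only in terms $z_{i,\rho}$
with $\X_i=0$. Then $\Num_\alpha=0$, so $\theta_\alpha=\eps$ from its first
update on. Put $M_\alpha=\eps$ for idle $\alpha$ and $M_\alpha=M$ otherwise,
and let $\Cs=\prod_\alpha[\eps,M_\alpha]$. By Remark~\ref{rem:compare},
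$\{\Theta^k\}_{k\ge1}$ is a run of J-CoMM on $\Cs$. Parts (i) and (ii) of
Assumption~\ref{ass:main} hold by construction.

\paragraph{Step 2: the KL property.}
Part (iii) is a special case of the results of~\cite{bdl}. It also follows
from \eqref{eq:loj} by a classical substitution for bound
constraints~\cite{box}. Let $f(w)$ be the value of $F$ at the point with entries
\[
\theta_\alpha=\eps+(M_\alpha-\eps)\sin^2w_\alpha .
\]
Then $f$ is real analytic on $\R^q$. The substitution has a continuous right
inverse $w:\Cs\to[0,\pi/2]^q$, with $w_\alpha=0$ for idle $\alpha$, and
\[
\partial_\alpha f(w(\Theta))
=(M_\alpha-\eps)\sin\bigl(2w_\alpha(\Theta)\bigr)\,\partial_\alpha F(\Theta).
\]
This vanishes if $\theta_\alpha\in\{\eps,M_\alpha\}$. For all other $\alpha$,
every $\xi\in\partial\Psi(\Theta)$ has $\xi_\alpha=\partial_\alpha F(\Theta)$.
Hence $\|\nabla f(w(\Theta))\|\le M\dist(0,\partial\Psi(\Theta))$. For any
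$\bar\Theta\in\Cs$, inequality \eqref{eq:loj} at $\bar w=w(\bar\Theta)$ now
gives the KL property at $\bar\Theta$, with
$\varphi(s)=\kappa Ms^{1-\tau}/(1-\tau)$.

\paragraph{Step 3: removing the upper bounds.}
By Theorem~\ref{thm:main}, the sequence has finite length and its limit
$\Theta^\star$ is critical on $\Cs$. If $\alpha$ is not idle, then
$\theta^\star_\alpha<M_\alpha$, so
\[
\partial_\alpha F(\Theta^\star)\ge0
\qquad\text{and}\qquad
(\theta_\alpha^\star-\eps)\,\partial_\alpha F(\Theta^\star)=0.
\]
If $\alpha$ is idle, then $\theta^\star_\alpha=\eps$, and \eqref{eq:partial} at
$\Theta=\tT=\Theta^\star$ gives
$\partial_\alpha F(\Theta^\star)=\Den_\alpha>0$. The two conditions thus hold
for every $\alpha$, which means that $\Theta^\star$ is critical on
$[\eps,\infty)^q$.\qed

\end{document}
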